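\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{A Short Proof of the Strong Stability Criterion for Filtered PID Control of Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Appeltans, Niculescu and Michiels on linear systems with multiple state delays. The theorem assumes that a PID controller is exponentially stabilizing and that $BK_dC-I$ is Hurwitz, where $B$, $C$ and $K_d$ are the input, output and derivative gain matrices. It concludes that every sufficiently fast first-order filter on the derivative makes the closed loop \emph{strongly stable}, meaning that stability survives small implementation errors such as a feedback delay. The original proof localizes the characteristic roots and counts them with Rouch\'e's theorem, once for the filter and once for the errors. We use instead a one-line matrix identity, which bounds the filtered characteristic matrix from below on an entire half-plane. The argument needs no complex analysis and gives an explicit range for the filter constant.
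\end{abstract}
{\small
\textbf{\textit{Keywords ---}} PID control, Time-delay systems, Strong stability, Low-pass filter. \smallskip\\
\textbf{\textit{AMS subject classifications} ---} 93B35, 93C23, 93C70, 93D15.
}

\section{Introduction}
In this paper we consider proportional-integral-derivative (PID) control of multivariable linear systems with delays in the state. A stabilizing PID controller can be fragile: an arbitrarily short feedback delay, or an arbitrarily accurate finite-difference approximation of the derivative, may destabilize the loop. Appeltans, Niculescu and Michiels \cite{ANM} call a loop \emph{strongly stable} if it withstands all sufficiently small errors from a class that contains these two. Their main result, \cite[Proposition~4.4]{ANM}, states that a stabilizing PID controller becomes strongly stabilizing when its derivative passes through a sufficiently fast low-pass filter, provided that $BK_dC-I$ is Hurwitz. It builds on the w-stability of Georgiou and Smith \cite{GS} and on the analysis of state-derivative feedback in \cite{MVHN}.

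The proof in \cite{ANM} has two stages. The first, \cite[Proposition~4.1]{ANM}, compares the filtered loop with the ideal one. The second compares the perturbed loop with the filtered one. Each stage confines the relevant roots to a bounded region, which has to be independent of the small parameter, and then applies Rouch\'e's theorem to a convergent family of determinants. We know of no later simplification. The argument is also qualitative, and the absence of guaranteed margins is one motivation for the numerical co-design of gains and filter in \cite{TM}.

Another relevant line of work is singular perturbation theory \cite{KKO}, in whose terms the two hypotheses say that the slow and the fast subsystem are stable. The idea of bounding the small parameter by a singular value test goes back to Sandell \cite{Sandell}; see \cite{CL} for further bounds and \cite{CPH} for systems with delays. The idea of measuring errors against a frequency weight, so that approximate identities become small, is found in \cite{Zames,GS}. We use both ideas.

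In this work we show that, for filtered PID control, one identity makes these ideas immediately applicable. The leading coefficients of the ideal and the filtered characteristic matrix commute, so cross-multiplying by them cancels the unbounded terms. The triangle inequality then bounds the smallest singular value of the filtered matrix from below, and this one bound settles both stages. No roots are localized or counted, and no result of \cite{ANM} is used.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:strong} contains the theorem and its complete proof. Section~\ref{sec:ext} applies the same estimate to systems with input delay and to the size of the tolerated errors. Section~\ref{sec:conclusion} closes with a summary.

\section{Problem statement}
\label{sec:problem}
The setting is that of \cite{ANM}. The plant is
\begin{equation}
\label{eq:sys}
\dot x(t)=A_0x(t)+\sum_{k=1}^{K}A_kx(t-\tau_k)+Bu(t),\qquad y(t)=Cx(t),
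\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$ and delays $\tau_k>0$. The controller is
\begin{equation}
\label{eq:pid}
u(t)=K_py(t)+K_d\zeta(t)+K_i\int_0^t y(\theta)\,d\theta,\qquad T\dot\zeta(t)+\zeta(t)=\dot y(t).
\end{equation}
We speak of the \emph{ideal} loop if $T=0$ and of the \emph{filtered} loop if $T>0$. Write $K_i=U_iV_i$ with $U_i\in\R^{m\times q}$, $V_i\in\R^{q\times p}$ and $q=\rank(K_i)$, and define the matrices of order $n+q$
\[
D=\begin{bmatrix}BK_dC&0\\0&0\end{bmatrix},\qquad
A(\lambda)=\begin{bmatrix}A_0+BK_pC+\sum_{k}A_ke^{-\lambda\tau_k}&BU_i\\V_iC&0\end{bmatrix}.
\]
For every $T\geq0$, the characteristic matrix of \eqref{eq:sys}-\eqref{eq:pid} is
\begin{equation}
\label{eq:char}
\Delta_T(\lambda)=\lambda W(\lambda T)-A(\lambda),\qquad\text{where}\quad W(s)=I-\frac{D}{1+s}.
\end{equation}

Implementation errors are modelled by square transfer matrices $R_j=R_j(\lambda;r_j)$, $j=1,2,3$. They act at the plant input, in the derivative branch and at the plant output, respectively, so that the controller becomes
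\[
R_1\Big(K_p+\frac{K_i}{\lambda}+\frac{\lambda}{1+\lambda T}K_dR_2\Big)R_3 .
\]
The characteristic matrix of this \emph{perturbed} loop is $\Delta_T(\lambda)-P(\lambda)$, with
\begin{equation}
\label{eq:P}
\begin{aligned}
P(\lambda)={}&\begin{bmatrix}B(R_1K_pR_3-K_p)C&B(R_1-I)U_i\\V_i(R_3-I)C&0\end{bmatrix}\\
&+\frac{\lambda}{1+\lambda T}\begin{bmatrix}B(R_1K_dR_2R_3-K_d)C&0\\0&0\end{bmatrix}.
\end{aligned}
\end{equation}
The determinants of $\Delta_0$, $\Delta_T$ and $\Delta_T-P$ are the characteristic functions $H_0$, $H_3$ and $H_4$ of \cite{ANM}. As in that paper, exponential stability is read from the characteristic roots: a loop is \emph{exponentially stable} if its characteristic matrix is invertible on a half-plane $\Re(\lambda)\geq-c$ with $c>0$. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

\begin{assumption}
\label{ass:R}
For $j=1,2,3$, the functions $R_j(\cdot\,;r)$ are meromorphic, and
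\begin{enumerate}
\item $R_j(\cdot\,;r)\to I$ as $r\to0+$, uniformly on compact subsets of $\C$;
\item there are $M,N,r_0>0$ such that $\|R_j(\lambda;r)\|\leq M$ whenever $\Re(\lambda)\geq-N$ and $0<r<r_0$.
\end{enumerate}
\end{assumption}
Examples are a delay, $e^{-\lambda r}I$, and a finite difference, $\frac{1-e^{-\lambda r}}{\lambda r}I$.

\begin{definition}
\label{def:strong}
The loop \eqref{eq:sys}-\eqref{eq:pid} is \emph{strongly stable} if each triple $(R_1,R_2,R_3)$ satisfying Assumption~\ref{ass:R} admits an $\hat r>0$ such that the perturbed loop is exponentially stable for all $r_1,r_2,r_3\in(0,\hat r)$.
\end{definition}
The class in \cite[Assumption~4.2]{ANM} is subject to further conditions: continuity in $r$, full rank of $R_1$ and $R_3$, and $R_j(\cdot\,;0)=I$. We do not need them. Strong stability in our sense therefore implies strong stability in the sense of \cite{ANM}.

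The following example shows both the difficulty and the way around it.

\begin{example}
\label{ex:scalar}
Take $\dot x=u$, $y=x$, $K_p=-1$, $K_d=-2$ and $K_i=0$. With $s=\lambda T$,
\[
\Delta_0(\lambda)=3\lambda+1,\qquad \Delta_T(\lambda)=\frac{3+s}{1+s}\,\lambda+1 .
\]
For every $T>0$, the ratio $\Delta_T/\Delta_0$ tends to $1/3$ as $|\lambda|\to\infty$. So $\Delta_T$ is not uniformly close to $\Delta_0$, even in a relative sense. However,
\[
3\,\Delta_T(\lambda)=\frac{3+s}{1+s}\,\Delta_0(\lambda)+\frac{2s}{1+s}.
\]
For $\Re(\lambda)\geq0$, the modulus of the first term on the right exceeds $3|\lambda|$, and that of the second is at most $2T|\lambda|$. Hence $\Delta_T$ has no root there when $T\leq3/2$. \hfill$\diamond$
\end{example}

\section{Strong stability}
\label{sec:strong}
We now carry out the computation of Example~\ref{ex:scalar} for matrices. The modulus is replaced by the smallest singular value $\sigma(X)=\min_{\|v\|=1}\|Xv\|$, which is positive exactly when the square matrix $X$ is invertible. Directly from its definition,
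\begin{equation}
\label{eq:sigma}
\sigma(X)\sigma(Y)\leq\sigma(XY)\leq\|X\|\,\sigma(Y),\qquad |\sigma(X+Y)-\sigma(X)|\leq\|Y\|.
\end{equation}

\begin{theorem}[{\cite[Proposition~4.4]{ANM}}]
\label{thm:main}
Suppose that the ideal loop is exponentially stable and that $BK_dC-I_n$ is Hurwitz. Then there is a $\widehat T>0$, depending only on the plant and the gains, such that the filtered loop is strongly stable for every $T\in(0,\widehat T)$.
\end{theorem}

\begin{proof}
\emph{The constants.} The matrix $D-I=\diag(BK_dC-I_n,-I_q)$ is Hurwitz, and $(1+s)W(s)=sI-(D-I)$. Hence there is a $c\in(0,\frac12]$ such that both $W$ and $\Delta_0$ are invertible on $V=\{\lambda\in\C:\Re(\lambda)\geq-c\}$. The function $A$ is bounded on $V$; let $a>0$ be an upper bound for $\|DA(\lambda)\|$ there. The two functions
\[
\sigma\big(W(\lambda)\big)\qquad\text{and}\qquad\frac{\sigma\big(\Delta_0(\lambda)\big)}{1+|\lambda|}
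\]
are continuous and positive on the closed set $V$, and have the positive limits $1$ and $\sigma(W(0))$ as $|\lambda|\to\infty$. They therefore have a common lower bound $\gamma>0$. Put
\begin{equation}
\label{eq:That}
\widehat T=\min\Big\{1,\frac{\gamma^2}{2a}\Big\}.
\end{equation}

\emph{The filter.} Fix $T\in(0,\widehat T)$. For $\lambda\in V$ let $s=\lambda T$, so that $s\in V$ and $|1+s|\geq\frac12$. The matrices $W(0)$ and $W(s)$ commute, and $W(s)-W(0)=\frac{s}{1+s}D$. Thus \eqref{eq:char} gives
\begin{equation}
\label{eq:identity}
W(0)\,\Delta_T(\lambda)=W(s)\,\Delta_0(\lambda)+\frac{s}{1+s}\,DA(\lambda).
\end{equation}
By \eqref{eq:sigma}, $\|W(0)\|\,\sigma(\Delta_T(\lambda))\geq\gamma^2(1+|\lambda|)-2aT|\lambda|$, and so
\begin{equation}
\label{eq:bound}
\sigma\big(\Delta_T(\lambda)\big)\geq\mu\,(1+|\lambda|)\quad\text{on }V,\qquad\text{with }\ \mu=\frac{\gamma^2-2aT}{\|W(0)\|}>0 .
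\end{equation}

\emph{The errors.} Let $(R_1,R_2,R_3)$ satisfy Assumption~\ref{ass:R}, and let $V'=\{\lambda\in\C:\Re(\lambda)\geq-\min(c,N)\}$. On $V'$, the factor $\lambda/(1+\lambda T)$ in \eqref{eq:P} is bounded. By item~2, there is thus a $b>0$ such that $\|P(\lambda)\|\leq b$ on $V'$ for all $r_1,r_2,r_3\in(0,r_0)$. By item~1, there is an $\hat r\in(0,r_0)$ such that $\|P(\lambda)\|<\mu$ on the compact set $\{\lambda\in V':|\lambda|\leq b/\mu\}$ for all $r_1,r_2,r_3\in(0,\hat r)$. For these $r_j$ we get
\[
\|P(\lambda)\|<\mu\,(1+|\lambda|)\leq\sigma\big(\Delta_T(\lambda)\big)\qquad\text{for all }\lambda\in V',
\]
so $\Delta_T-P$ is invertible on $V'$.
\end{proof}

\begin{remark}
As in \cite{ANM}, the Hurwitz condition serves to make $W$ invertible on a half-plane. The difference lies in \eqref{eq:identity}, which reduces the whole family $\Delta_T$ to two functions, $W$ and $\Delta_0$, that do not involve $T$. No limit $T\to0$ is taken, and no uniformity in $T$ has to be checked. Inequality \eqref{eq:bound} contains the stability assertion of \cite[Proposition~4.1]{ANM}. The other assertion of that proposition, that a fast filter destabilizes the loop if $BK_dC$ has an eigenvalue with real part greater than one, is neither used nor reproved here. \hfill$\diamond$
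\end{remark}

\begin{remark}
For \emph{any} $T>0$, and without the hypotheses of Theorem~\ref{thm:main}, an exponentially stable filtered loop is strongly stable. Indeed, choose $c\in(0,1/T)$ such that $\Delta_T$ is invertible on $V=\{\lambda\in\C:\Re(\lambda)\geq-c\}$. There, $\lambda/(1+\lambda T)$ is bounded, and hence so is $\Delta_T(\lambda)-\lambda I$. The function $\sigma(\Delta_T(\lambda))/(1+|\lambda|)$ is then continuous and positive with limit $1$ at infinity, so it has a lower bound $\mu>0$. The last paragraph of the proof applies unchanged. \hfill$\diamond$
\end{remark}

\section{Extensions}
\label{sec:ext}
We record two further uses of the same estimate. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Systems with input delay}
Let the input in \eqref{eq:sys} be $u(t-\tau_u)$, with $\tau_u>0$ fixed. The characteristic matrices are then obtained by replacing $B$ with $zB$, where $z=e^{-\lambda\tau_u}$. We recover the result of \cite[Section~6.1]{ANM}, where it is also observed that the condition on the spectral radius $\rho$ below is necessary for stability of the ideal loop.

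\begin{proposition}
Suppose that the ideal loop with input delay is exponentially stable and that $\rho(BK_dC)<1$. Then the filtered loop with input delay is strongly stable for all sufficiently small $T>0$.
\end{proposition}
\begin{proof}
Choose $c\in(0,\frac12]$ such that $\Delta_0$ is invertible on $V$ and $\rho(D)e^{c\tau_u}<1-c$. The role of $W(s)$ is now played by $W_z(s)=I-zD/(1+s)$. For $\lambda,s\in V$, this matrix belongs to
\[
\big\{I-wD:\ w\in\C,\ |w|\leq e^{c\tau_u}/(1-c)\big\},
\]
a compact set of invertible matrices. Hence $\|W_z(s)\|$ is bounded and $\sigma(W_z(s))$ is bounded away from zero. Since $A$ is still bounded on $V$, the positive continuous function $\sigma(\Delta_0(\lambda))/(1+|\lambda|)$ has a positive lower limit at infinity. So a common lower bound $\gamma>0$ again exists.

Identity \eqref{eq:identity} holds with $W_z$ and $zD$ in place of $W$ and $D$. It yields \eqref{eq:bound}, with $a$ an upper bound for $\|zDA(\lambda)\|$ on $V$ and with $\sup_{\lambda\in V}\|W_z(0)\|$ in place of $\|W(0)\|$. The first block row of $P$ acquires the bounded factor $z$, which does not affect the last paragraph of the proof of Theorem~\ref{thm:main}.
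\end{proof}

\subsection{Size of the tolerated errors}
We return to the plant \eqref{eq:sys}. Besides Assumption~\ref{ass:R}, a delay and a finite difference satisfy
\begin{equation}
\label{eq:lip}
\|R_j(\lambda;r)-I\|\leq\ell\,r\,|\lambda|\qquad\text{for }\Re(\lambda)\geq-N,\ 0<r<r_0,
\end{equation}
with $\ell=e^{Nr_0}$. For such errors, $\hat r$ can be taken proportional to $T$. A stability region of this conic shape was obtained for filtered boundary control of hyperbolic systems in \cite[Theorem~2]{MBA}, by a small-gain argument.

\begin{proposition}
\label{prop:cone}
Under the hypotheses of Theorem~\ref{thm:main}, let $\widehat T$ be given by \eqref{eq:That}. Let $R_1,R_2,R_3$ satisfy Assumption~\ref{ass:R}, and \eqref{eq:lip} for some $\ell$. Then there is a $\kappa>0$ such that the perturbed loop is exponentially stable whenever $0<T<\widehat T/2$ and $r_1,r_2,r_3\in(0,\kappa T)$.
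\end{proposition}
\begin{proof}
For these $T$, \eqref{eq:bound} holds with $\mu\geq\mu_0:=\gamma^2/(2\|W(0)\|)$. Write
\[
R_1K_dR_2R_3-K_d=(R_1-I)K_dR_2R_3+K_d(R_2-I)R_3+K_d(R_3-I),
\]
and expand $R_1K_pR_3-K_p$ likewise. Since $T<1$ and $|\lambda/(1+\lambda T)|\leq3/T$ on $V$, \eqref{eq:P} and \eqref{eq:lip} give $\|P(\lambda)\|\leq\beta|\lambda|\max_jr_j/T$ on $V'$ for all $r_j\in(0,r_0)$. Here $\beta>0$ is independent of $\lambda$, $T$ and the $r_j$. With $\kappa=\min\{r_0,\mu_0/\beta\}$ we obtain $\|P(\lambda)\|\leq\mu_0|\lambda|<\sigma(\Delta_T(\lambda))$ on $V'$.
\end{proof}

\begin{example}
The order $T$ in Proposition~\ref{prop:cone} cannot be improved in general. With a feedback delay $r$, the nonzero characteristic roots of the filtered loop of Example~\ref{ex:scalar} are the solutions of
\[
e^{-\lambda r}L(\lambda)=-1,\qquad L(\lambda)=\frac{1+(T+2)\lambda}{\lambda(1+\lambda T)} .
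\]
We have $|L(\jmath\omega)|>(T+2)/2>1$ at $\omega=\sqrt3/T$, and $L(\jmath\omega)\to0$ as $\omega\to\infty$. Hence $|L(\jmath\omega_0)|=1$ for some $\omega_0>\sqrt3/T$. Then $\jmath\omega_0$ is a root for some delay $r$ with $0<r\leq2\pi/\omega_0<2\pi T/\sqrt3$. \hfill$\diamond$
\end{example}

\section{Concluding remarks}
\label{sec:conclusion}
We have derived the strong stability criterion of \cite{ANM} from identity \eqref{eq:identity} and elementary norm inequalities. If the ideal loop is exponentially stable and $BK_dC-I_n$ is Hurwitz, then for $0<T<\widehat T$ the smallest singular value of the filtered characteristic matrix is at least a positive multiple of $1+|\lambda|$ on a half-plane $\Re(\lambda)\geq-c$. Small admissible errors stay below this bound. The threshold \eqref{eq:That} is sufficient for strong stability, but it need not be the largest possible one.

\end{document}
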